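\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\Leb}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Flat and transport variations in Wasserstein space]{Flat and transport variations in Wasserstein space: sharp thresholds for differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
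We determine how much smoothness in the sense of Lions forces a function on $\PP(\T)$ to have a flat derivative at even one measure. Let $1<q<\infty$ and $1\le s<\min\{2,q\}$, and consider the functions whose lift to $L^q$ has first order remainder uniformly $o(\|V\|_q^s)$. If $s(1/q+1/d)\ge1$ and $(s,q)\ne(1,\frac d{d-1})$, each of them has a flat derivative on a dense set. In all other cases a generic one has a flat derivative at no measure. In particular, for $q=2$ and $d\ge2$, a generic continuously Lions differentiable function is nowhere flat differentiable. We obtain the corresponding classification for admissible $r$-variations with $r<q$, and show that Rademacher's theorem for the flat derivative of $W_q$-Lipschitz functions holds exactly when $q<\frac d{d-1}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the relation between the two ways of differentiating a function $U$ of a probability measure on the torus $\T$. One can move mass, passing from the law of $X$ to the law of $X+tV$. This gives the Wasserstein, or Lions, derivative $DU$. One can also exchange mass, passing from $\mu$ to $\mu+t(\nu-\mu)$. This gives the flat, or linear functional, derivative $\delta U/\delta m$. For smooth functions,
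\begin{equation}\label{eq:identity}
DU(\mu)=\nabla\frac{\delta U}{\delta m}(\mu).
\end{equation}

Both derivatives are basic tools in mean field games and multiagent control \cite{CDLL,CD,Ber}. Capuani, Marigonda and Quincampoix \cite{CMQ} proposed to treat them together by means of \emph{admissible $q$-variations}, which are families of transport plans with $q$-cost of order $t$. They compare the resulting derivatives when the gradient is jointly continuous in the measure and the space variable. Hypotheses of this kind also underlie the comparisons in \cite[Section 5.4]{CD} and \cite{RW}. They are strong hypotheses, since the Lions derivative is by nature only an element of a Lebesgue space.

Much less is known without them. Ren and Wang \cite[Remark 1.1]{RW} observe that, on finite measures, a nondifferentiable function of the total mass is smooth in the sense of Lions but not in the flat sense. They point out that this example is unavailable for probability measures. Sartor \cite[Example 6.12]{Sar} shows that Wasserstein--Fisher--Rao differentiability at a given measure does not imply flat differentiability there. Rademacher theorems are known along smooth flows \cite{DS} and along Fourier modes \cite{CeD}. We know of no earlier answer to the following question: must a continuously Lions differentiable function have a flat derivative \emph{somewhere}?

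We answer it for a whole scale of spaces. For $1<q<\infty$ and $1\le s<\min\{2,q\}$, let $C^s_q$ consist of the functions whose first order remainder between the laws of $X$ and $X+V$ is uniformly $o(\|V\|_q^s)$. Thus $C^1_2$ is the usual class of functions with a continuously differentiable lift, and for $s>1$ we obtain little H\"older classes. Put
\[
\sigma(r):=\frac1r+\frac1d .
\]
Theorems \ref{thm:pos} and \ref{thm:neg} give the following classification.
\begin{itemize}
\item If $s\sigma(q)\ge1$ and $(s,\sigma(q))\ne(1,1)$, every $U\in C^s_q$ has a flat derivative, and satisfies \eqref{eq:identity}, on a dense set. Otherwise a generic $U\in C^s_q$ has an unbounded flat difference quotient at every measure.
\item Let $1\le r<q$. If $s\sigma(q)\ge\sigma(r)$, every $U\in C^s_q$ is differentiable with respect to $W_r$ on a dense set. Otherwise a generic $U\in C^s_q$ is not even pointwise $W_r$-Lipschitz at any measure.
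\end{itemize}
For $q=2$ the answer to the question above is therefore yes when $d=1$ and no when $d\ge2$. For $d\ge2$, the critical H\"older exponent of the Lions derivative is $(d-2)/(d+2)$. We also prove that, when $1\le q<d/(d-1)$, a $W_q$-Lipschitz function satisfies \eqref{eq:identity} almost everywhere in a Gaussian sense, with $DU$ understood as a G\^ateaux derivative. For larger $q$ the flat derivative may exist nowhere.

The exponents come from scaling: moving a mass $h$ across a cube of volume $h$ costs $h^{\sigma(q)}$ in $W_q$. Scaling does not settle either half of the classification. At the threshold the relevant Sobolev embedding is false. Below it, a counterexample has to work at every measure, including those which put mass exactly where the construction needs empty space.

For the positive half we use a fixed point theorem to make the measure charge the points where its own derivative is largest. This resembles the change of density arguments of Banach space theory \cite{Mau}. For the negative half we build a function which can be switched between $0$ and $1$ from inside any lightly loaded cube, whatever the measure looks like elsewhere. The mechanism is a smooth version of two devices from distributed computing: the two-writer register of Bloom \cite{Blo} and the tournament trees of Peterson and Fischer \cite{PF}. The critical case $s=\sigma(q)=1$, which includes $C^1_2$ in dimension two, needs a separate construction. There we glue local oscillations along level sets, at a cost independent of how many of them overlap.

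The paper is organized as follows. Section \ref{sec:var} introduces the variations and the spaces $C^s_q$, and compares the costs of different variations. Section \ref{sec:pos} contains the differentiability results. Section \ref{sec:neg} contains the nowhere differentiable functions. The transport estimates are proved in the Appendix.

\section{Variations on the Wasserstein space}\label{sec:var}

\subsection{Preliminaries}
We write $\PP=\PP(\T)$. It is compact for the narrow topology, which is metrized by each $W_q$. The Lebesgue measure is $\Leb$, and we identify densities with measures. We set $\PP_c=\{\mu\in\PP:\mu\ge c\Leb\}$, and say that $\mu$ is \emph{bounded below} if $\mu\in\PP_c$ for some $c>0$. For $x,y\in\T$, the vector $y-x$ is a shortest representative. The conjugate exponent of $q$ is always $p$. Notice that
\[
\sigma(q)>1\iff p>d\iff q<\tfrac d{d-1},
\]
where $d/(d-1)=\infty$ if $d=1$.

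A \emph{pair} $(X,V)$ consists of random variables $X\in\T$ and $V\in\R^d$, on an arbitrary probability space, with $\|V\|_q=(\E|V|^q)^{1/q}<\infty$. The law of $X$ is $[X]$. Every transport plan gives a pair, and pairs with a common marginal can be glued.

We use the superposition principle \cite[Theorem 8.2.1]{AGS} in the following form. Suppose that a narrowly continuous curve $(m_\tau)_{a\le\tau\le b}$ solves $\partial_\tau m_\tau+\dv(v_\tau m_\tau)=0$ with $v$ bounded. Then there is a pair with
\begin{equation}\label{eq:super}
[X]=m_a,\qquad[X+V]=m_b,\qquad\|V\|_r\le\int_a^b\|v_\tau\|_{L^r_{m_\tau}}\,d\tau\quad\text{for all }1\le r<\infty .
\end{equation}

\subsection{Admissible variations and derivatives}

\begin{definition}[\cite{CMQ}]
A family $\{\pi_t\}$ of plans from $\mu$ to measures $\mu_t$ is an \emph{admissible $r$-variation} if $\left(\iint|y-x|^r\,d\pi_t\right)^{1/r}=O(t)$ as $t\to0^+$. For $r>1$, a field $\xi\in L^{r/(r-1)}_\mu$ is a derivative of $U$ along $\{\pi_t\}$ if
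\[
U(\mu_t)=U(\mu)+\iint\langle\xi(x),y-x\rangle\,d\pi_t+o(t).
\]
\end{definition}

\begin{definition}
A function $\phi\in C^0(\T)$ is a \emph{flat derivative} of $U$ at $\mu$ if, for every $\nu\in\PP$,
\[
U(\mu+t(\nu-\mu))=U(\mu)+t\int\phi\,d(\nu-\mu)+o(t)\qquad\text{as }t\to0^+ .
\]
A function $\phi\in C^1(\T)$ is a \emph{$W_r$-derivative} of $U$ at $\mu$ if
\[
U(\nu)=U(\mu)+\int\phi\,d(\nu-\mu)+o(W_r(\mu,\nu))\qquad\text{as }\nu\to\mu .
\]
\end{definition}

If $r>1$ and $\phi$ is a $W_r$-derivative, then $\nabla\phi$ is a derivative along every admissible $r$-variation. Indeed, $|\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle|\le\eps|y-x|+C_\eps|y-x|^r$ for each $\eps>0$. In the opposite direction, suppose that $|U(\nu)-U(\mu)|/W_r(\mu,\nu)$ is unbounded as $\nu\to\mu$. Optimal plans along a suitable sequence, completed by identity plans, then form an admissible $r$-variation along which $U$ has no derivative.

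\begin{remark}
In \cite{CMQ} flat variations are realized by the plans $(1-t)(\mathrm{Id},\mathrm{Id})\sharp\mu+t\pi$ and are listed among the admissible ones. Their $q$-cost is $t^{1/q}$ times that of $\pi$, so for nontrivial $\pi$ they are admissible only when $q=1$. Along them the derivative of $\int\phi\,d\mu$ is $\iint(\phi(y)-\phi(x))\,d\pi$, which in general differs from $\iint\langle\nabla\phi(x),y-x\rangle\,d\pi$. This is why we use potentials for flat variations and for $r=1$. No result of \cite{CMQ} is used below.
\end{remark}

Unless stated otherwise, from now on $1<q<\infty$ and $1\le s<\min\{2,q\}$.

\begin{definition}
A function $U:\PP\to\R$ belongs to $C^s_q$ if there are fields $DU(\mu)\in L^p_\mu(\T;\R^d)$ and a bounded nondecreasing function $\omega$, with $\omega(0^+)=0$, such that for all pairs the remainder
\[
R_U(X,V):=U([X+V])-U([X])-\E\langle DU([X])(X),V\rangle
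\]
satisfies $|R_U(X,V)|\le\omega(\|V\|_q)\|V\|_q^s$. We set
\[
\|U\|_{s,q}:=\sup|U|+\sup_{V\ne0}\frac{|R_U(X,V)|}{\|V\|_q^s},\qquad L(U):=\sup_\mu\|DU(\mu)\|_{L^p_\mu}.
\]
\end{definition}

Such a function is bounded, and testing with $\|V\|_q=1$ gives $L(U)\le2\|U\|_{s,q}$. It follows that $C^s_q$ is a Banach space. A property is \emph{generic} if it holds on a countable intersection of dense open subsets. Integration along $X+tV$ shows that $U$ is $L(U)$-Lipschitz for $W_q$, and hence
\begin{equation}\label{eq:Rlip}
|R_U(X,V)|\le2L(U)\|V\|_q .
\end{equation}
Next, evaluate $R_U(X,V)+R_U(X+V,W)-R_U(X,V+W)$ on all $W$ with $\|W\|_q=\|V\|_q$. This gives
\begin{equation}\label{eq:holder}
\|DU([X+V])(X+V)-DU([X])(X)\|_p\le6\,\omega(2\|V\|_q)\,\|V\|_q^{s-1}.
\end{equation}
So the lift $X\mapsto U([X])$ has a continuous derivative, which is H\"older continuous of exponent $s-1$ when $s>1$.

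Conversely, for $q=2$ the derivative of a differentiable lift has the form $DU([X])(X)$, see \cite{CD,GT}. By compactness of $\PP$, it is uniformly continuous as soon as it is continuous. Thus $C^1_2$ is the class of functions with a $C^1$ lift. A function whose lift has an $\alpha$-H\"older derivative, $0<\alpha\le 1$, belongs to $C^s_2$ for every $s<1+\alpha$.

A function is \emph{cylindrical} if it is a smooth function of finitely many integrals $\int\psi_i\,d\mu$ with $\psi_i\in C^\infty(\T)$. Its remainder is $O(\|V\|_q^{\min\{2,q\}})$, so it belongs to $C^s_q$. By the Stone--Weierstrass theorem and composition with a cutoff, two disjoint compact subsets of $\PP$ can be separated by a cylindrical function with values in $[0,1]$.

\subsection{Comparison between variations}
The next three lemmas realize the variations we need by cheap transport. Their proofs are in the Appendix. The first uses Moser's flow \cite{Mos}. The third is a variant of the $L^\infty$ estimate of Bouchitt\'e, Jimenez and Rajesh \cite{BJR}.

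\begin{lemma}\label{lem:smooth}
Let $\mu\in\PP_c$ and let $w$ be a smooth vector field. For small $t>0$ there is a pair with $[X]=\mu$, $[X+V]=\mu-t\dv w$ and $\|V\|_\infty\le Ct$, such that
\[
\Big|\E\langle\xi(X),V\rangle-t\int\langle\xi,w\rangle\,dx\Big|\le Ct^2\|\xi\|_{L^1_\mu}\qquad\text{for all }\xi\in L^1_\mu .
\]
The constant $C$ and the range of $t$ depend only on $c$ and $w$.
\end{lemma}

Fix a smooth probability density $\eta$ with compact support in $B(0,1/2)$, and let $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$.

\begin{lemma}\label{lem:flat}
Let $1\le q<\infty$, $\mu\in\PP_c$, $\nu\in\PP$, $\eps\in(0,1)$ and $g_\eps=(\nu-\mu)*\eta_\eps$. For small $t>0$ there is a pair $(Y,W)$ with $[Y]=\mu+tg_\eps$, $[Y+W]=\mu+t(\nu-\mu)$, and
\[
\|W\|_1\le2t\eps,\qquad
\|W\|_q\le C(c,d,q)\begin{cases}t\eps^{1-d/p}&\text{if }p>d,\\ t\log(1/t)&\text{if }p=d,\\ t^{\sigma(q)}&\text{if }p<d.\end{cases}
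\]
\end{lemma}

\begin{lemma}\label{lem:relay}
Let $1\le r<q$, $\mu\in\PP_c$ and $\nu\in\PP$. If $\delta=W_r(\mu,\nu)$ is small, there is a pair with $[X]=\mu$, $[X+V]=\nu$, and
\[
\|V\|_r\le C\delta,\qquad\|V\|_\infty\le C\delta^{r/(d+r)},\qquad\|V\|_q\le C\delta^{\sigma(q)/\sigma(r)},
\]
where $C$ does not depend on $\nu$.
\end{lemma}

\section{Differentiation above the threshold}\label{sec:pos}

\subsection{Regularization}
Let $G_\eps$ be the density on $\T$ of $\eps Z$, where $Z$ is a standard Gaussian vector.

\begin{lemma}\label{lem:reg}
Let $U\in C^s_q$.
\begin{enumerate}
\item For $m\in\PP_c$ there is $\phi_m\in W^{1,p}(\T)$ with zero mean such that $DU(m)=\nabla\phi_m$ holds $\Leb$-a.e. and $\|\nabla\phi_m\|_{L^p}\le c^{-1/p}L(U)$. For every smooth $g$ with zero mean,
\begin{equation}\label{eq:smoothdir}
\lim_{t\to0^+}\frac{U(m+tg)-U(m)}t=\int\phi_m\,g\,dx ,
\end{equation}
and this is a continuous function of $m\in\PP_c$.
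\item The functions $U_\eps(\mu):=U(\mu*G_\eps)$ are $W_1$-Lipschitz and converge to $U$ in $C^s_q$ as $\eps\to0$. The derivative $DU_\eps(\mu)=\nabla(G_\eps*\phi_{\mu*G_\eps})$ is jointly continuous on $\PP\times\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Lemma \ref{lem:smooth}, for smooth $w$,
\[
\frac{U(m-t\dv w)-U(m)}t\longrightarrow\int\langle DU(m),w\rangle\,dx
\]
uniformly on $\PP_c$. So the limit is continuous in $m$. It vanishes whenever $\dv w=0$, and therefore $DU(m)$ is a gradient. The bound on its norm follows from $m\ge c\Leb$.

2. Take $Z$ independent of $(X,V)$. Since $U_\eps([X+V])=U([X+\eps Z+V])$, we get
\[
DU_\eps([X])(X)=\E\big[DU([X+\eps Z])(X+\eps Z)\,\big|\,X\big],\qquad R_{U_\eps}(X,V)=R_U(X+\eps Z,V).
\]
This gives the formula for $DU_\eps$. All the measures $\mu*G_\eps$ lie in one $\PP_c$. By part 1, $DU_\eps(\mu)(x)$ is therefore continuous in $\mu$, and bounded and Lipschitz in $x$ uniformly in $\mu$. In particular it is jointly continuous and $U_\eps$ is $W_1$-Lipschitz. By \eqref{eq:holder}, $L(U_\eps-U)\to0$, and clearly $U_\eps\to U$ uniformly. Finally, by \eqref{eq:Rlip},
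\[
|R_{U_\eps-U}(X,V)|\le2\min\big\{\omega(\|V\|_q)\|V\|_q^s,\ L(U_\eps-U)\|V\|_q\big\},
\]
so $\|U_\eps-U\|_{s,q}\to0$.
\end{proof}

\subsection{Existence of derivatives}
The first assertion of the next theorem holds in every $C^s_q$, even below the threshold.

\begin{theorem}\label{thm:pos}
Let $U\in C^s_q$. There is a dense set of measures $\mu$, each bounded below, at which $DU(\mu)=\nabla\phi$ holds $\mu$-a.e. for some $\phi\in C^1(\T)$. At every such measure the following hold.
\begin{enumerate}
\item[A)] If $s\sigma(q)\ge1$ and $(s,\sigma(q))\ne(1,1)$, then $\phi$ is a flat derivative of $U$.
\item[B)] If $1\le r<q$ and $s\sigma(q)\ge\sigma(r)$, then $\phi$ is a $W_r$-derivative of $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg}, taking differences of $U_\eps$ along a rapidly decreasing sequence, we can write $U=\sum_{j\ge1}U^j$ in $C^s_q$. Here $L(U^j)\le C4^{-j}$, and $DU^j(\mu)(x)$ is jointly continuous and is a gradient in $x$.

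Fix $\mu_0\in\PP$ and $\theta\in(0,1/2)$. For $\boldsymbol\nu=(\nu_j)\in\PP^{\mathbb N}$ put
\[
\mu(\boldsymbol\nu):=(1-2\theta)\mu_0+\theta\Leb+\theta\sum_{j\ge1}2^{-j}\nu_j .
\]
Let $\Phi(\boldsymbol\nu)$ be the set of $(\nu_j')\in\PP^{\mathbb N}$ such that
\[
\int|DU^j(\mu(\boldsymbol\nu))|^p\,d\nu'_j=\max_{\T}|DU^j(\mu(\boldsymbol\nu))|^p\qquad\text{for all }j .
\]
The map $\Phi$ has nonempty convex values, and joint continuity shows that its graph is closed. Since $\PP^{\mathbb N}$ is a compact convex subset of a locally convex Hausdorff space, the Kakutani--Fan--Glicksberg theorem \cite{Fan} gives $\boldsymbol\nu\in\Phi(\boldsymbol\nu)$. For $\mu=\mu(\boldsymbol\nu)$ we obtain
\[
\theta2^{-j}\max_{\T}|DU^j(\mu)|^p\le\int|DU^j(\mu)|^p\,d\mu\le(C4^{-j})^p .
\]
Hence $\sum_jDU^j(\mu)$ converges uniformly. Its sum is $\nabla\phi$ with $\phi\in C^1(\T)$, and it equals $DU(\mu)$ in $L^p_\mu$. Moreover $\mu\in\PP_\theta$, and $\mu\to\mu_0$ as $\theta\to0$. This proves the first assertion.

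We prove A). Fix $\nu$ and $\eps$, and write $g_\eps=-\dv w$ with $w$ smooth. Glue the pair $(X,V)$ of Lemma \ref{lem:smooth} to the pair $(Y,W)$ of Lemma \ref{lem:flat}, so that $Y=X+V$. Then
\[
U(\mu+t(\nu-\mu))-U(\mu)=\E\langle\nabla\phi(X),V\rangle+\E\langle\nabla\phi(X),W\rangle+R_U(X,V+W).
\]
The first term is $t\int\phi g_\eps\,dx+O(t^2)$. The second has modulus at most $2t\eps\|\nabla\phi\|_\infty$. The third is $o(t^s)$, $o((t\log(1/t))^s)$ or $o(t^{s\sigma(q)})$, according as $p>d$, $p=d$ or $p<d$. Under our assumptions it is $o(t)$ in each case. Divide by $t$, let $t\to0$, and then let $\eps\to0$.

We prove B). Take the pair of Lemma \ref{lem:relay}. Then $R_U(X,V)=o(\delta^{s\sigma(q)/\sigma(r)})=o(\delta)$. Since $\|V\|_\infty\to0$, $\|V\|_1\le C\delta$ and $\nabla\phi$ is uniformly continuous,
\[
\E\langle\nabla\phi(X),V\rangle=\E[\phi(X+V)-\phi(X)]+o(\delta)=\int\phi\,d(\nu-\mu)+o(\delta).\qedhere
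\]
\end{proof}

Strictly above the threshold no selection of the measure is needed. The proof starts from a rearrangement argument, in the spirit of the proof that a Lipschitz lifted derivative is Lipschitz in the space variable \cite[Chapter 5]{CD}.

\begin{proposition}\label{prop:strict}
Let $U\in C^s_q$ with $s\sigma(q)>1$. Then $\phi_m$ is a flat derivative of $U$ at every measure $m$ bounded below, and $(m,x)\mapsto\phi_m(x)$ is continuous on each $\PP_c\times\T$.
\end{proposition}

\begin{proof}
Let $m\in\PP_c$ and let $B$ be a ball of radius $\ell\le1/4$. Realize $m$ as $[X]$, with $X$ uniform in $B$ on an event of probability $c|B|$. On this event replace $X$ by an independent uniform point of $B$. This gives a pair with $[X+V]=m$ and $\|V\|_q\le C\ell^{1+d/q}$. By \eqref{eq:holder},
\[
\Big(\frac1{|B|^2}\iint_{B\times B}|\nabla\phi_m(x)-\nabla\phi_m(y)|^p\,dx\,dy\Big)^{1/p}\le C\ell^{(s-1)(1+d/q)-d/p}\le C\ell^{\theta-1},
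\]
where $\theta=\min\{d(s\sigma(q)-1),1/2\}>0$. Summing over concentric balls of dyadic radii gives $\int_B|\nabla\phi_m|\le C\ell^{d-1+\theta}$. By Morrey's lemma \cite[Theorem 7.19]{GiT}, the functions $\phi_m$, $m\in\PP_c$, are bounded in $C^{0,\theta}$. With Lemma \ref{lem:reg}, this shows that $m\mapsto\phi_m$ is continuous from $\PP_c$ to $C^0(\T)$.

If $m_0,m_1\in\PP_c$ have smooth densities, \eqref{eq:smoothdir} gives
\[
U(m_1)-U(m_0)=\int_0^1\int\phi_{m_0+\tau(m_1-m_0)}\,d(m_1-m_0)\,d\tau .
\]
By mollification the formula holds for all $m_0,m_1\in\PP_c$. Apply it in $\PP_{c/2}$ to $m$ and $m+t(\nu-m)$, and let $t\to0$.
\end{proof}

\subsection{Lipschitz functions}
Let $\mathcal E$ be the Banach space of continuous functions on $\T$ with zero mean, and let $\mathcal E_+=\{g\in\mathcal E:1+g>0\}$.

\begin{theorem}\label{thm:rad}
Let $1\le q<d/(d-1)$, let $U$ be $W_q$-Lipschitz, and fix a nondegenerate Gaussian measure on $\mathcal E$. For almost every $g\in\mathcal E_+$, the function $U$ has a flat derivative $\phi\in W^{1,p}(\T)$ at $\mu=(1+g)\Leb$. Moreover, for every pair with $[X]=\mu$,
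\begin{equation}\label{eq:lagr}
U([X+tV])=U(\mu)+t\,\E\langle\nabla\phi(X),V\rangle+o(t).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that two densities $\rho_0,\rho_1\ge c$ differ by $\dv w$, with $w$ bounded. Then \eqref{eq:super} gives $W_q(\rho_0,\rho_1)\le c^{-1/p}\|w\|_{L^q}$. Choosing $w=\nabla\Delta^{-1}(\rho_1-\rho_0)$, we see that $g\mapsto U(1+g)$ is locally Lipschitz on $\mathcal E_+$. A locally Lipschitz real function on an open subset of a separable Banach space is G\^ateaux differentiable almost everywhere for every nondegenerate Gaussian measure \cite{Phe}.

Let $A$ be the derivative at such a point. We have $|A(\dv w)|\le C\|w\|_{L^q}$ for smooth $w$. Hence $A(-\dv w)=\int\langle\xi,w\rangle\,dx$ for some $\xi\in L^p$. This field is orthogonal to divergence free fields, so $\xi=\nabla\phi$. As $p>d$, the function $\phi$ is continuous. By Lemma \ref{lem:flat},
\[
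U(\mu+t(\nu-\mu))=U(\mu+tg_\eps)+O(t\eps^{1-d/p})=U(\mu)+t\int\phi g_\eps\,dx+o(t)+O(t\eps^{1-d/p}),
\]
with a constant independent of $\eps$. So $\phi$ is a flat derivative.

Both sides of \eqref{eq:lagr} change by at most $Ct\|V-V'\|_q$ when $V$ is replaced by $V'$. We may thus assume that $V$ has finitely many nonzero values $v_i$. Let $\rho_i$ be the density of $\mathbb P(X\in\cdot\,,V=v_i)$. We may also assume that the $\rho_i$ are smooth. Indeed, mollifying them and multiplying by a factor slightly below $1$ preserves $\sum\rho_i\le1+g$, and is achieved by changing $V$ on an event of small probability. Now $[X+tV]=1+g-t\dv(\sum\rho_iv_i)+o(t)$ uniformly on $\T$. The local Lipschitz property and the formula for $A$ give \eqref{eq:lagr}.
\end{proof}

\section{Nowhere differentiable functions}\label{sec:neg}

\begin{theorem}\label{thm:neg}
A generic $U\in C^s_q$ has the following properties at every $\mu\in\PP$.
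\begin{enumerate}
\item[A)] If $s\sigma(q)<1$ or $s=\sigma(q)=1$, there is $\nu\in\PP$ such that
\[
\limsup_{t\to0^+}\frac{|U(\mu+t(\nu-\mu))-U(\mu)|}t=+\infty .
\]
When $s=1$, this holds for $\nu=\delta_x$ for all $x$ in a residual subset of $\T$.
\item[B)] If $1\le r<q$ and $s\sigma(q)<\sigma(r)$, then
\[
\limsup_{\nu\to\mu}\frac{|U(\nu)-U(\mu)|}{W_r(\mu,\nu)}=+\infty .
\]
\end{enumerate}
\end{theorem}

We first treat the strict inequalities, and then A) for $s=1$.

\subsection{Below the threshold}
We need a function of many blocks of variables whose value can be prescribed by any single block. Its derivatives must be small compared with the number of blocks. All norms in the next lemma come from the sup norm.

\begin{lemma}\label{lem:register}
Let $k,n\ge2$ be integers and $N=kn+1$. There is a smooth function $F:([0,1]^N)^{n^k}\to[0,1]$ with
\[
\|F'\|\le C_kn,\qquad\|F''\|\le(C_kn)^2,
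\]
and with the following property. Given any input, any one of its $n^k$ blocks and any $y\in[0,1]$, one can obtain $F=y$ by changing that block only.
\end{lemma}

\begin{proof}
For each integer $J\ge1$ we first construct $T:([0,1]^n\times[0,1]^J)^n\to[0,1]^J$. Write its input as $(a^b,y^b)_{b=1}^n$. Fix smooth $\alpha,\beta:\R\to[0,1]$ with $\alpha(0)=0$, $\alpha(u)=1$ for $|u|\ge1/2$, $\beta(0)=1$ and $\beta(u)=0$ for $u\ge1$. For $b<b'$ set
\[
l_{bb'}=\alpha(a^b_{b'}-a^{b'}_b),\qquad l_{b'b}=1-l_{bb'},
\]
and define
\[
\Sigma_b=\sum_{b'\ne b}(2l_{bb'})^k,\qquad T=\sum_b\beta(\Sigma_b)\,y^b .
\]
One of $l_{bb'}$ and $l_{b'b}$ is at least $1/2$. So at most one index $b$ has $\Sigma_b<1$. All other terms of $T$ vanish together with their derivatives. For that index, H\"older's inequality gives $\sum_{b'}(2l_{bb'})^{k-i}\le n^{i/k}$ for $i=1,2$. Therefore $\|T'\|\le B$ and $\|T''\|\le B^2$, where $B=C'_kn^{1/k}\ge1$ does not depend on $J$.

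Any block $b$ can prescribe the value of $T$. Choose $a^b_{b'}=a^{b'}_b$ for $b'>b$. For $b'<b$, choose $a^b_{b'}\in\{0,1\}$ at distance at least $1/2$ from $a^{b'}_b$. Then $\Sigma_b=0$, and so $T=y^b$.

Now define $F_{j,J}:([0,1]^{jn+J})^{n^j}\to[0,1]^J$ by $F_{0,J}=\mathrm{Id}$ and
\[
F_{j+1,J}(z^1,\dots,z^n)=T\big(F_{j,J+n}(z^1),\dots,F_{j,J+n}(z^n)\big).
\]
By induction, each block can prescribe the value of $F_{j,J}$, and $\|F_{j,J}'\|\le(2B)^j$, $\|F_{j,J}''\|\le(2B)^{2j}$. Take $F=F_{k,1}$.
\end{proof}

When $h^{-1/d}$ is an integer, let $\mathcal Q_h$ be the standard partition of $\T$ into half-open cubes of volume $h$. We call $(\lambda,Q)$ \emph{$h$-light} if $\lambda$ is a nonnegative measure of mass $1-h$, $Q\in\mathcal Q_h$ and $\lambda(Q)\le h$.

\begin{proposition}\label{prop:switch}
Let $\gamma>s\sigma(q)$. For arbitrarily small $h$ there is a cylindrical function $f_h$ with $\|f_h\|_{s,q}\le h^{-\gamma}$ and the following property. For every $h$-light $(\lambda,Q)$ there are $\nu_0,\nu_1\in\PP$, concentrated on $Q$, with
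\[
f_h(\lambda+h\nu_0)=0,\qquad f_h(\lambda+h\nu_1)=1 .
\]
\end{proposition}

\begin{proof}
Fix $k\ge2$ with $s\sigma(q)+6/k<\gamma$. Let $n$ be a large $d$-th power, $h=n^{-k}$ and $N=kn+1$. Each $Q\in\mathcal Q_h$ contains $N+1$ disjoint balls of radius $\ell=c_d(h/N)^{1/d}$, with centers $x_{Q,0},\dots,x_{Q,N}$.

Fix a smooth $\chi:\R^d\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Fix also an integer $a\ge2q$. Choose a smooth $\kappa:\R\to[0,1]$ with
\[
\kappa(u)=\sin^2(\pi Nu)\text{ on }[0,2],\qquad\kappa=0\text{ on }[3,\infty),\qquad|\kappa'|\le CN,\qquad|\kappa''|\le CN^2 .
\]
For $1\le j\le N$ define
\[
\varphi_{Q,j}(x)=\chi\Big(\frac{x-x_{Q,j}}\ell\Big)^a,\qquad u_{Q,j}(\mu)=\frac1h\int\varphi_{Q,j}\,d\mu,\qquad z_{Q,j}=\kappa(u_{Q,j}).
\]
Let $f_h=F\big((z_{Q,j})_{Q,j}\big)$, with $F$ as in Lemma \ref{lem:register} and one block for each cube.

\emph{Switching.} Let $(\lambda,Q)$ be $h$-light. Take $\nu=\sum_{j=0}^Nb_j\delta_{x_{Q,j}}$, with $b_1,\dots,b_N\in[0,1/N]$ and the remaining mass at $x_{Q,0}$. At the measure $\lambda+h\nu$, the blocks of the other cubes do not depend on $(b_j)$. Also $u_{Q,j}=h^{-1}\int\varphi_{Q,j}\,d\lambda+b_j$, where the first term lies in $[0,1]$. Thus $z_{Q,j}$ takes every value in $[0,1]$ as $b_j$ varies. Lemma \ref{lem:register} provides $\nu_0$ and $\nu_1$.

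\emph{The norm.} Drop the indices $Q,j$. For $x\in\T$ and $v\in\R^d$,
\begin{align*}
|\langle\nabla\varphi(x),v\rangle|&\le C\varphi(x)^{1-1/q}|v/\ell|,\\
|\varphi(x+v)-\varphi(x)-\langle\nabla\varphi(x),v\rangle|&\le C\big(\varphi(x)^{1-s/q}|v/\ell|^s+|v/\ell|^q\big).
\end{align*}
The first bound is immediate. In the second, the left side is at most $C|v/\ell|$, which suffices when $|v|\ge\ell$. When $|v|\le\ell$, Taylor's formula bounds it by $C(\varphi(x)^{1-2/a}|v/\ell|^2+|v/\ell|^a)$, which suffices because $a\ge2q$.

Given a pair, put $e=\|V\|_q/(\ell h^{1/q})$, $u_0=u([X])$ and $u_1=u([X+V])$. H\"older's inequality gives
\[
|\E\langle Du([X])(X),V\rangle|\le Cu_0^{1-1/q}e,\qquad|R_u(X,V)|\le C(u_0^{1-s/q}e^s+e^q).
\]
Since $\varphi^{1/q}$ is $C/\ell$-Lipschitz, we also have $|u_1^{1/q}-u_0^{1/q}|\le Ce$. As $\kappa'=0$ on $[3,\infty)$, it follows that $L(z)\le CN/(\ell h^{1/q})$. So $z$ changes by at most $CNe$. We claim that
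\[
|R_z(X,V)|\le CN^2e^s .
\]
For $e\ge1$ this follows from \eqref{eq:Rlip}. If $u_0,u_1\ge3$, the remainder is zero. In the remaining case $u_0\le C$ and $|u_1-u_0|\le Ce$, so $|R_z|\le CNe^s+CN^2e^2$. This proves the claim.

The Taylor remainder of $F$ for an increment of sup norm $\Delta$ is at most $\min\{2C_kn\Delta,(C_kn\Delta)^2\}\le2(C_kn\Delta)^s$. Hence $|R_{f_h}(X,V)|\le Cn^2N^2e^s$, with $C$ independent of $n$. Recalling the value of $\ell$, we obtain
\[
\|f_h\|_{s,q}\le1+Cn^2N^{2+s/d}h^{-s\sigma(q)}\le Cn^6h^{-s\sigma(q)}=Ch^{-s\sigma(q)-6/k}.
\]
This is at most $h^{-\gamma}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}, part B), and part A) when $s\sigma(q)<1$]
Let $s\sigma(q)<\gamma<1+1/d$. Call $U$ \emph{steep at scale $h$} if, for every $h$-light $(\lambda,Q)$, there are $\nu_0,\nu_1\in\PP$ concentrated on $Q$ with
\begin{equation}\label{eq:steep}
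|U(\lambda+h\nu_1)-U(\lambda+h\nu_0)|\ge h^\gamma .
\end{equation}
Let $U\in C^s_q$ be $W_1$-Lipschitz. For such a function the left side of \eqref{eq:steep} is $O(h^{1+1/d})=o(h^\gamma)$. Take $f_h$ from Proposition \ref{prop:switch}, for an exponent strictly between $s\sigma(q)$ and $\gamma$. Then $U+3h^\gamma f_h\to U$ in $C^s_q$. For small $h$, a whole neighborhood of $U+3h^\gamma f_h$ is steep at scale $h$. The $W_1$-Lipschitz functions are dense by Lemma \ref{lem:reg}. So a generic $U$ is steep at arbitrarily small scales, simultaneously for a sequence of exponents $\gamma\downarrow s\sigma(q)$. Fix such a $U$, and any $\mu\in\PP$.

For B), take $\gamma<\sigma(r)$. The average $\mu$-mass of a cube of $\mathcal Q_h$ is $h$. Walking from a cube of mass at least $h$ to one of mass at most $h$, we find equal or adjacent cubes $Q',Q$ with $\mu(Q')\ge h\ge\mu(Q)$. Let $\lambda=\mu-h\,\mu|_{Q'}/\mu(Q')$. Then $(\lambda,Q)$ is $h$-light, and $W_r(\mu,\lambda+h\nu_i)\le Ch^{\sigma(r)}$. By \eqref{eq:steep}, $|U(\lambda+h\nu_i)-U(\mu)|\ge h^\gamma/2$ for one of $i=0,1$. This proves B).

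For A), take $\gamma<1$. For $K\in\mathbb N$ consider the closed set
\[
A_K=\{\nu\in\PP:|U(\mu+t(\nu-\mu))-U(\mu)|\le Kt\text{ for all }t\in(0,1]\}.
\]
Suppose that it has an interior point $\bar\nu$. Then there is $\theta\in(0,1)$ such that $(1-\theta)\bar\nu+\theta\nu\in A_K$ for all $\nu\in\PP$. Put $t=h/\theta$ and $\lambda=(1-t)\mu+t(1-\theta)\bar\nu$. This measure has mass $1-h$, so $(\lambda,Q)$ is $h$-light for some $Q$. Then \eqref{eq:steep} gives $h^\gamma\le2Kh/\theta$ for arbitrarily small $h$, which is false. By Baire's theorem some $\nu$ belongs to no $A_K$. Since $U$ is bounded, this proves A).
\end{proof}

\subsection{The critical case}
The preceding construction loses a small power of $h$, so it cannot reach $s=\sigma(q)=1$. We now give a different one, valid for $s=1$ and $p\le d$.

Fix an open ball $B\subset\T$ and $K>0$. For continuous $f:\PP\to\R$, let
\[
S(f):=\{\mu:\ |f(\mu+t(\delta_x-\mu))-f(\mu)|>Kt\text{ for some }x\in B,\ t\in(0,1]\}.
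\]
This set is open. A compact subset of $S(f)$ is covered by finitely many choices of $(x,t)$, with a uniform margin. It is therefore contained in $S(g)$ for every continuous $g$ uniformly close to $f$. For cylindrical $f$ we write $|Df|(\mu)=\|Df(\mu)\|_{L^p_\mu}$, which is continuous in $\mu$.

\begin{proposition}\label{prop:glue}
If $1<p\le d$, there is a cylindrical function $f$ with $|f|\le1$, $|Df|\le2$ and $S(f)=\PP$.
\end{proposition}

\begin{proof}
\emph{Step 1: local functions.} Points have zero $p$-capacity. So there is a smooth $\psi\ge0$ with $\psi(0)=20K+1$ and $\int(\psi+|\nabla\psi|^p)\,dx<2^{-p}|B|$. By Fubini's theorem, for each $\mu$ there is $x\in B$ with
\[
\int(\psi+|\nabla\psi|^p)(y-x)\,d\mu(y)<2^{-p}.
\]
By compactness, $\PP$ is covered by open sets $O_1,\dots,O_M$, with points $x_i\in B$, such that the affine functions $A_i(\mu)=\int\psi(y-x_i)\,d\mu(y)$ satisfy
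\begin{equation}\label{eq:local}
A_i(\delta_{x_i})-A_i(\mu)>20K,\qquad|DA_i|(\mu)<\tfrac12\qquad\text{for }\mu\in O_i .
\end{equation}
Choose compact sets $E_i\subset O_i$ which still cover $\PP$. Choose cylindrical functions equal to $1$ on $E_i$ and to $-1$ outside $O_i$, and multiply them by a small $R\in(0,1)$. We obtain cylindrical functions $u_i$ with
\[
u_i=R\text{ on }E_i,\qquad u_i=-R\text{ outside }O_i,\qquad|Du_i|\le\tfrac14 .
\]

\emph{Step 2: gluing.} Starting from $f_0=0$, we construct cylindrical functions $f_i$ such that
\begin{enumerate}
\item[(a)] $|f_i|<R$ and $|Df_i|<2$ on $\PP$;
\item[(b)] $|Df_i|<1$ on $\PP\setminus S(f_i)$;
\item[(c)] $E_1\cup\dots\cup E_i\subset S(f_i)$.
\end{enumerate}
Then $f_M$ proves the proposition.

Let $f=f_{i-1}$, $u=u_i$ and $A=A_i$. By (b), the compact sets $\PP\setminus S(f)$ and $\{|Df|\ge1\}$ are disjoint. Choose a cylindrical $\chi:\PP\to[0,1]$ equal to $1$ near the first and to $0$ on the second. The compact set
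\[
H=\overline{\{\chi<1\}}\cup E_1\cup\dots\cup E_{i-1}
\]
lies in $S(f)$. Take $\eps>0$ so small that $\sup|f|+3\eps<R$, and that $H\subset S(g)$ whenever $g$ is continuous and $\sup|g-f|\le3\eps$.

Choose a smooth $\Theta$ with $0\le\Theta'\le1$, $\Theta=0$ on $[-\eps,\eps]$ and $|\Theta(y)-y|\le2\eps$. Choose a smooth $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,-\eps]$ and to $0$ on $[\eps,\infty)$. For $\Lambda\ge1/\eps$ define
\[
\tilde f=u+\Theta(f-u),\qquad\zeta=\chi\,\beta(f-u),\qquad g=\tilde f+\Lambda^{-1}\zeta\sin(\Lambda A).
\]
Then $\sup|g-f|\le3\eps$, so $|g|<R$ and $H\subset S(g)$. Also $\zeta=\chi$ on $E_i$, and $\zeta=0$ outside $O_i$. Since $D\tilde f=\Theta'\,Df+(1-\Theta')\,Du$, we have
\begin{equation}\label{eq:gluegrad}
|Dg|\le\Theta'(f-u)\,|Df|+\tfrac14\big(1-\Theta'(f-u)\big)+\tfrac12\zeta+O(\Lambda^{-1}).
\end{equation}
Here and below the error terms are uniform on $\PP$. We show that $f_i=g$ works for large $\Lambda$.

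First, $\{\zeta=1\}\subset S(g)$. Let $\zeta(\mu)=1$, so that $\mu\in O_i$. Put $\mu_t=\mu+t(\delta_{x_i}-\mu)$, $a=A(\delta_{x_i})-A(\mu)>20K$ and $t_0=2\pi/(\Lambda a)$. For $0<t\le t_0$,
\[
\frac{g(\mu_t)-g(\mu)}t=b+\frac{\sin(\Lambda A(\mu)+\Lambda at)-\sin(\Lambda A(\mu))}{\Lambda t}+O(\Lambda^{-1}),
\]
where $b$ is the derivative of $\tilde f(\mu_t)$ at $t=0$. The middle term vanishes at $t=t_0$. At some other $t\le t_0$ its modulus is at least $a/(2\pi)>3K$. For large $\Lambda$, one of these two difference quotients has modulus greater than $K$. So $\mu\in S(g)$. Since $E_i\subset H\cup\{\zeta=1\}$, property (c) follows.

Where $\zeta>0$ we have $|Df|<1$, so \eqref{eq:gluegrad} gives $|Dg|\le3/2+O(\Lambda^{-1})$. Where $\zeta=0$ it gives $|Dg|\le\max\{\max_\PP|Df|,1/4\}+O(\Lambda^{-1})$. This proves (a).

Finally let $\mu\notin S(g)$. Then $\chi(\mu)=1$ and $\zeta(\mu)<1$, so $(f-u)(\mu)>-\eps$. If $(f-u)(\mu)<\eps$, then $\Theta'(f-u)=0$ at $\mu$, and $|Dg|(\mu)\le3/4+O(\Lambda^{-1})$. Otherwise $\zeta(\mu)=0$, and
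\[
|Dg|(\mu)\le\max\Big\{\max_{\{\chi=1\}}|Df|,\ \tfrac14\Big\}+O(\Lambda^{-1}).
\]
The maximum is less than $1$ by compactness. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}, part A) when $s=1$]
The assumption means that $1<p\le d$. For fixed $B$ and $K$, the set $\{U\in C^1_q:S(U)=\PP\}$ is open. To see that it is dense, let $U\in C^1_q$ be $W_1$-Lipschitz with constant $L_1$, and let $\eps>0$. Apply Proposition \ref{prop:glue} with $(K+L_1\sqrt d)/\eps$ in place of $K$. Then $U+\eps f$ belongs to this set, and $\|\eps f\|_{1,q}\le5\eps$ by \eqref{eq:Rlip}.

Intersect these sets over $K\in\mathbb N$ and over a countable basis of balls. Let $U$ belong to the intersection, and let $\mu\in\PP$. For each $K$, the set of $x$ such that $|U(\mu+t(\delta_x-\mu))-U(\mu)|>Kt$ for some $t\in(0,1]$ is open and dense in $\T$. Every $x$ lying in all these sets has the required property.
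\end{proof}

\subsection{Consequences}
Theorems \ref{thm:pos} and \ref{thm:neg} cover complementary ranges of the parameters. We spell out what they give, together with Proposition \ref{prop:strict}, for the usual lift to $L^2$.

\begin{corollary}\label{cor:lions}
Consider functions on $\PP(\T)$ whose lift to $L^2$ is continuously Fr\'echet differentiable.
\begin{enumerate}
\item If $d=1$, each of them has a flat derivative at every measure bounded below. If $d\ge2$, a generic one has a flat derivative at no measure.
\item Let $d\ge2$ and $\frac{d-2}{d+2}<\alpha\le1$. If the derivative of the lift is $\alpha$-H\"older, a flat derivative exists at every measure bounded below.
\item Let $0<\alpha<\frac{d-2}{d+2}$. There is a function whose lift has an $\alpha$-H\"older derivative and which has a flat derivative at no measure.
\end{enumerate}
\end{corollary}

Since functions in $C^1_q$ are $W_q$-Lipschitz, Theorems \ref{thm:rad} and \ref{thm:neg} also give the following.

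\begin{corollary}
For $1\le q<\infty$ the following are equivalent:
\begin{enumerate}
\item $q<d/(d-1)$;
\item every $W_q$-Lipschitz function on $\PP(\T)$ satisfies the conclusion of Theorem \ref{thm:rad};
\item every $W_q$-Lipschitz function on $\PP(\T)$ has a flat derivative at some measure.
\end{enumerate}
\end{corollary}

\begin{remark}
Composition with the projection $\R^d\to\T$ turns our examples into nowhere flat differentiable functions on $\PP_q(\R^d)$, with the same smoothness.

They also occur as value functions in the leader--follower problem of \cite{CMQ} when $d\ge2$. Let the followers move along a fixed smooth vector field with flow $\Psi_t$. Take zero running cost, and a nonnegative, nowhere flat differentiable $U\in C^1_2$ as terminal cost. The value function is $U(\Psi_{T-t}\sharp\mu)$. Push-forward by $\Psi_{T-t}$ is an affine bijection of $\PP$, so this function has no flat derivative at any time or measure.
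\end{remark}

\begin{remark}
At the critical exponent, Theorem \ref{thm:pos} uses the condition $\omega(0^+)=0$. We do not know whether, for $d\ge3$, a function whose lift has a derivative in the ordinary H\"older class of exponent exactly $(d-2)/(d+2)$ must have a flat derivative somewhere.
\end{remark}

\appendix
\section{Some technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Realize $\mu$ as $[X]$, with $X$ uniform on an event $A$ of probability $c$. Set $V=0$ outside $A$. On $A$, let $V$ be the displacement of $X$ under the flow of $w/(c-\tau\dv w)$, $0\le\tau\le t$. This flow carries the density $c$ to $c-t\dv w$, so $X+V$ has the required law. Moreover $V=1_A\,t\,w(X)/c+O(t^2)$ uniformly, which gives both estimates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $\lambda\ge\frac c2\Leb$ have mass $1-t$, and let $\vartheta\in\PP$. Consider $m_\ell=\lambda+t\,\vartheta*\eta_\ell$ for $0<\ell\le\eps$, with $m_0=\lambda+t\vartheta$. We have $\partial_\ell\eta_\ell+\dv((z/\ell)\eta_\ell)=0$. Hence $m_\ell$ solves the continuity equation with flux
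\[
w_\ell=t\,\vartheta*((z/\ell)\eta_\ell),\qquad|w_\ell|\le t\,\vartheta*\eta_\ell\le Ct\ell^{-d}.
\]
The velocity $v_\ell=dw_\ell/dm_\ell$ satisfies $\int|v_\ell|\,dm_\ell\le t$ and $|v_\ell|\le\min\{1,Ct\ell^{-d}\}$. By \eqref{eq:super}, $m_0$ and $m_\eps$ are joined by a pair with
\[
\|V\|_1\le t\eps,\qquad\|V\|_q\le Ct^{1/q}\int_0^\eps\min\{1,t\ell^{-d}\}^{1/p}\,d\ell .
\]
The last expression obeys the three stated bounds.

Apply this first with $\lambda=(1-t)\mu+tg_\eps$ and $\vartheta=\mu$. It joins $\mu+tg_\eps$ to $(1-t)\mu+t\,\nu*\eta_\eps$. Then apply it in reverse with $\lambda=(1-t)\mu$ and $\vartheta=\nu$, to reach $(1-t)\mu+t\nu$. Both choices of $\lambda$ are at least $\frac c2\Leb$ for small $t$. Gluing the two pairs concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relay}]
We may assume $\delta>0$. Let $\ell=1/(3n)$, where $n$ is the largest integer such that $\ell^{d+r}\ge2\delta^r/c$. Then $\ell\le C\delta^{r/(d+r)}$. Split an optimal plan as $\pi'+\pi''$, according as $|y-x|\le\ell$ or $|y-x|>\ell$. Denote the marginals of the two parts by $\mu',\nu'$ and $\mu'',\nu''$. The mass of $\pi''$ is $M\le\delta^r/\ell^r\le c\ell^d/2$.

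Partition $\T$ into cubes $Q$ of side $3\ell$. The central subcube of side $\ell$ has $\mu$-mass at least $c\ell^d$, and $\pi'$ cannot move mass from its interior out of $Q$. Thus $\nu'(Q)\ge c\ell^d/2\ge M$. Put $\vartheta_Q=\nu'|_Q/\nu'(Q)$.

For $|y-x|>\ell$, choose distinct cubes $Q_1\ni x,\ Q_2,\dots,Q_k\ni y$, consecutive ones being adjacent, with $k\le C|y-x|/\ell$. The choice can be made to depend only on the first and last cube. Integrate the measure
\[
\delta_x\otimes\vartheta_{Q_1}+\sum_{i<k}\vartheta_{Q_i}\otimes\vartheta_{Q_{i+1}}+\vartheta_{Q_k}\otimes\delta_y
\]
against $\pi''(dx,dy)$. We obtain a plan from $\mu''+\rho$ to $\nu''+\rho$, where $\rho=\sum_QM_Q\vartheta_Q$ and $M_Q\le M$. In particular $\rho\le\nu'$. Adding the identity plan of $\nu'-\rho$ gives a plan from $\mu''+\nu'$ to $\nu$. Its displacements are at most $C\ell$, and the $r$-th power of its cost is at most
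\[
C\ell^{r-1}\iint|y-x|\,d\pi''\le C\delta^r .
\]
Precede it by $\pi'+(\mathrm{Id},\mathrm{Id})\sharp\mu''$, which goes from $\mu$ to $\mu''+\nu'$. This gives the first two estimates. The third follows from $\|V\|_q\le\|V\|_r^{r/q}\|V\|_\infty^{1-r/q}$.
\end{proof}

\end{document}
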